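# A Sharp Convergence Threshold for Approximated Structured Prediction with Negative Counting Numbers

Claude

*Autonomous unpublished manuscript*

This note determines how negative the vertex counting numbers can be before the learning algorithm of Hazan and Urtasun [5] stops converging.

Suppose that every vertex lies in $d$ factors and every factor has $k$ vertices, where $d,k\ge2$ and $(d,k)\ne(2,2)$. Take $c_\alpha=\rho$ and $c_v=1-\rho d$. We prove that the algorithm converges on all models exactly when
$$(d-1)(\rho+\rho^2+\dots+\rho^{k-1})\le 1. \tag{1}$$
This threshold lies strictly between $\rho=1/d$, where $c_v$ becomes negative and the program loses convexity, and $\rho=k/(d(k-1))$, where the approximate entropy loses concavity (cf. [8]). For pairwise models rescaled to $c_\alpha=1$, it reads $c_v\ge-1$ at every degree.

Convergence is proved in [5] for positive counting numbers, and in [3] for region graphs with nonnegative ones. For $c_v<0$, [5] shows only that a limit, if it exists, is stationary. With the parameters fixed, the updates are those of fractional and tree-reweighted belief propagation [14, 15]. Their contraction analysis restricts the strength of the potentials [12], and they have been seen to fail in experiments [2]. The general convergent methods we know for negative $c_v$ either change the update [2, 4, 6] or pass back and forth along monotone chains [9]. Here the update is unchanged and undamped, and the potentials are arbitrary.

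We treat the training set as one factor graph, the disjoint union of the graphs of its examples. Label sets are finite, every vertex lies in a factor, and $2\le|N(\alpha)|\le k$. The index $r$ ranges over vertices and factors. The real-valued potentials $\phi_r(y_r)=e_r(y_r)+\theta^\top\Phi_r(y_r)$ combine a loss and features, and $\bar\Phi$ is the total feature vector of the training labels. The temperature $\epsilon>0$ of [5] only multiplies the counting numbers, so we absorb it into them. The program with the quadratic regularizer is
$$F(\lambda,\theta)=\sum_rA_r-\bar\Phi^\top\theta+\frac C2\|\theta\|^2, \tag{2}$$
$$A_v=c_v\ln\sum_{y_v}\exp\frac{\phi_v-\sum_{\alpha\in N(v)}\lambda_{v\to\alpha}}{c_v},\qquad A_\alpha=c_\alpha\ln\sum_{y_\alpha}\exp\frac{\phi_\alpha+\sum_{v\in N(\alpha)}\lambda_{v\to\alpha}}{c_\alpha},$$
where $A_v$ is a maximum if $c_v=0$. We assume $C>0$, $c_\alpha>0$ and $\hat c_v=c_v+\sum_{\alpha\in N(v)}c_\alpha>0$.

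A *sweep* visits the vertices in a fixed order. The visit to $v$ sets, for all $\alpha\in N(v)$,
$$\begin{aligned}\mu_{\alpha\to v}&=c_\alpha\ln\sum_{y_\alpha\setminus y_v}\exp\frac{\phi_\alpha+\sum_{u\in N(\alpha)\setminus v}\lambda_{u\to\alpha}}{c_\alpha},\\ \lambda_{v\to\alpha}&=\frac{c_\alpha}{\hat c_v}\Big(\phi_v+\sum_{\beta\in N(v)}\mu_{\beta\to v}\Big)-\mu_{\alpha\to v},\end{aligned} \tag{3}$$
and $b_v\propto\exp\big((\phi_v+\sum_\beta\mu_{\beta\to v})/\hat c_v\big)$. Messages are taken modulo additive constants. The beliefs satisfy
$$c_v\ln b_v=\phi_v-\sum_\alpha\lambda_{v\to\alpha}-A_v,\qquad c_\alpha\ln b_\alpha=\phi_\alpha+\sum_v\lambda_{v\to\alpha}-A_\alpha. \tag{4}$$
The second relation defines $b_\alpha$ at all times. In the first, all quantities have their values from the latest visit to $v$. Right after that visit, $b_v$ is the marginal of every adjacent $b_\alpha$.

Each sweep is followed by a gradient step
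$$\theta\leftarrow\theta-h\nabla,\qquad\nabla=\sum_r\mathbb E_{b_r}\Phi_r-\bar\Phi+C\theta .$$
*Inference* is the special case with no parameters.

Write $\operatorname{osc}u=\max u-\min u$. If $0<hC\le1$ then $\theta$ stays bounded, and $\operatorname{osc}\mu_{\alpha\to v}\le\operatorname{osc}\phi_\alpha$. Hence the messages stay bounded and the beliefs stay bounded away from zero, uniformly in $h$.

The convergence proof applies to general counting numbers. Fix $\eta\in(0,1)$ with $\eta\le c_\alpha/\hat c_v$ whenever $\alpha\in N(v)$, and put
$$\omega_v=\sum_{\alpha\in N(v)}\frac{c_\alpha}{\hat c_v},\qquad\omega=\max_v\omega_v,\qquad\sigma=\sum_{j=0}^{k-2}\eta^j,\qquad\Gamma=(\omega-\eta)\sigma. \tag{5}$$
Nonnegative counting numbers have $\omega\le1$, and therefore $\Gamma<1$.

**Claim 1** *Let $\Gamma\le1$, and let $\mathcal T$ be the tangent space of the normalization and marginalization constraints. At positive feasible beliefs, the dual objective*
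$$J(b)=\sum_r\big(c_rH(b_r)+\mathbb E_{b_r}e_r\big)-\frac1{2C}\Big\|\sum_r\mathbb E_{b_r}\Phi_r-\bar\Phi\Big\|^2$$
*has a negative definite Hessian on $\mathcal T$. In particular, a positive stationary point is its unique maximizer.*

**Proof:** Let $\nu=\eta^{k-1}/(\sigma+\eta^{k-1})<1/k$. The hypothesis gives $\omega_v\le\eta+1/\sigma=1/(1-\nu)$, so $c_v+\nu\sum_{\alpha\in N(v)}c_\alpha\ge0$. Following [6], write $\sum_rc_rH(b_r)$ as
$$\sum_\alpha c_\alpha(1-\nu|N(\alpha)|)H(b_\alpha)+\nu\sum_{v,\,\alpha\in N(v)}c_\alpha\big(H(b_\alpha)-H(b_v)\big)+\sum_v\Big(c_v+\nu\sum_{\alpha\in N(v)}c_\alpha\Big)H(b_v).$$
The first sum has a negative definite Hessian on $\mathcal T$, because the factor beliefs determine the vertex beliefs. Conditional entropy is concave, and so are all the remaining terms of $J$. $\square$

When $c_v<0$, a visit finds a saddle point of its block and can increase $F$. We bound these increases by Rényi divergences between successive beliefs. For positive distributions $p,q$ and $0<\eta<1$, define
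$$D_\eta(p\|q)=\ln\|p/q\|_{L^{1/(1-\eta)}(q)}.$$
This is $\eta$ times the Rényi divergence of order $1/(1-\eta)$. The next facts are standard (cf. [1], and [10] for the weak triangle inequality).

**Lemma 1**

*(a) $D_\eta$ is nondecreasing in $\eta$, does not increase under marginalization, and is at least $\frac\eta2\|p-q\|_1^2$.*

*(b) $D_{\eta\eta'}(p\|q')\le D_\eta(p\|q)+\eta D_{\eta'}(q\|q')$.*

*(c) $\ln\|e^u\|_{L^{1/\delta}(q)}\le\mathbb E_qu+(\operatorname{osc}u)^2/(8\delta)$ for $\delta>0$. If also $\delta<1$ and $p\propto qe^u$, then $D_{1-\delta}(p\|q)\le(\operatorname{osc}u)^2/(8\delta)$.*

**Proof:** Part (a) follows from the inequalities of Jensen and Pinsker. For (b), note that $D_\eta(p\|q)=\ln\|pq^{-\eta}\|_{1/(1-\eta)}$ in the counting measure. Apply Hölder's inequality to $(pq^{-\eta})\big(q(q')^{-\eta'}\big)^\eta$, using $1-\eta\eta'=(1-\eta)+\eta(1-\eta')$. Part (c) is Hoeffding's lemma, combined with $\ln\mathbb E_qe^u\ge\mathbb E_qu$. $\square$

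Assume $\Gamma\le1$, and set $\delta=(1-\eta)(1-\Gamma)/2$ and $\zeta=(1-\delta)\eta^{k-1}$. Consider a visit to $v$ after the first sweep. Let $b_v$ and $b_v'$ be the old and new beliefs, and let $p_\alpha$ be the marginal of $b_\alpha$ on $v$ just before the visit. We measure the inconsistency found by the visit, and the size of its update, by
$$I_{v,\alpha}=D_\zeta(p_\alpha\|b_v),\qquad U_{v,\alpha}=D_\eta(b_v'\|p_\alpha).$$
Let $\Delta\phi_r$ be the change made by the latest gradient step. If $\Gamma=1$, the next two lemmas assume $\Delta\phi=0$, and the terms divided by $\delta$ are omitted.

**Lemma 2** *The visit increases $A_v+\sum_{\alpha\in N(v)}A_\alpha$ by at most*
$$\mathbb E_{b_v}\Delta\phi_v+\frac{(\operatorname{osc}\Delta\phi_v)^2}{8\delta\hat c_v}+\frac1\omega\sum_{\alpha\in N(v)}c_\alpha\big((\omega-\eta)I_{v,\alpha}-U_{v,\alpha}\big).$$

**Proof:** Denote the increase by $\hat c_vz$. Put $u=\Delta\phi_v/\hat c_v$, $\rho_\alpha=c_\alpha/\hat c_v$ and $f_\alpha=p_\alpha/b_v$. We have $c_\alpha\ln p_\alpha=\mu_{\alpha\to v}+\lambda_{v\to\alpha}-A_\alpha$. Adding these relations to the first relation of (4) cancels the messages $\lambda_{v\to\alpha}$. Doing so before and after the visit, and subtracting, gives
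$$b_v'=b_v\,e^{u-z}\prod_{\beta\in N(v)}f_\beta^{\rho_\beta}. \tag{6}$$
Fix $\alpha$ and let $x_\beta=\rho_\beta-\eta\mathbb 1[\beta=\alpha]\ge0$. By (6),
$$z+U_{v,\alpha}=\ln\Big\|e^u\prod_\beta f_\beta^{x_\beta}\Big\|_{L^{1/(1-\eta)}(b_v)}.$$
Since $\omega-\eta\le1$ and $(\omega-\eta)(1-\eta^{k-1})=\Gamma(1-\eta)$, we have
$$\delta+\sum_\beta x_\beta(1-\zeta)\le2\delta+\Gamma(1-\eta)=1-\eta.$$
So Hölder's inequality applies with reciprocal exponents $\delta$ and $x_\beta(1-\zeta)$. Together with Lemma 1(c), it gives
$$z+U_{v,\alpha}\le\mathbb E_{b_v}u+\frac{(\operatorname{osc}u)^2}{8\delta}+\sum_\beta\rho_\beta I_{v,\beta}-\eta I_{v,\alpha}. \tag{7}$$
Multiply by $c_\alpha/\omega_v$ and sum over $\alpha$, noting that these multipliers sum to $\hat c_v$. Finally, replace $\omega_v$ by $\omega$, which is allowed because $I,U\ge0$. $\square$

For $c_v<0$ the exponents in (6) sum to more than one. A similar extrapolation occurs in overrelaxed Sinkhorn iterations, where global convergence is known for adaptive or kernel-dependent exponents (cf. [7, 13]).

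**Lemma 3** *Let $U^{(0)},\dots,U^{(|N(\alpha)|-2)}$ be the values $U_{u,\alpha}$ at the latest visits to the other vertices $u$ of $\alpha$, most recent first. Then*
$$I_{v,\alpha}\le\sum_j\eta^jU^{(j)}+\frac{(\operatorname{osc}\Delta\phi_\alpha)^2}{8\delta c_\alpha^2}.$$
*If $\Delta\phi_\alpha=0$, then $I_{v,\alpha}\le\chi\sum_j\eta^jU^{(j)}$, with a constant $\chi<1$ that is uniform over beliefs bounded away from zero.*

**Proof:** Let $q$ be the belief $b_\alpha$ just after the previous visit to $v$, and let $q'$ be this belief just before the present visit. Their marginals on $v$ are $b_v$ and $p_\alpha$. They are separated by $|N(\alpha)|-1$ visits and one gradient step.

A visit to $u$ multiplies $b_\alpha$ by a function of $y_u$, so it moves $b_\alpha$ by exactly $U_{u,\alpha}$ in $D_\eta$. The gradient step multiplies $b_\alpha$ by $\exp(\Delta\phi_\alpha/c_\alpha)$ up to normalization, and Lemma 1(c) bounds this move in $D_{1-\delta}$. Apply Lemma 1(b) along the chain, beginning with the most recent move. The product of the indices is at least $\zeta$, so the first bound holds for $D_\zeta(q'\|q)$. By marginalization it holds for $I_{v,\alpha}$.

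If $\Delta\phi_\alpha=0$, then $f=q'/q$ does not depend on $y_v$. The lower bound on the beliefs gives $\kappa\in(0,1)$ and a Markov kernel $\mathcal K$ such that
$$q(y_{\alpha\setminus v}\mid y_v)=\kappa\, q(y_{\alpha\setminus v})+(1-\kappa)\mathcal K(y_{\alpha\setminus v}\mid y_v).$$
Thus $p_\alpha/b_v=\kappa+(1-\kappa)\mathcal Kf$, and $\mathcal K$ maps $b_v$ to $q(y_{\alpha\setminus v})$. Put $m=1/(1-\zeta)$ and $x=mD_\zeta(q'\|q)$. Jensen's inequality gives $mI_{v,\alpha}\le\ln(\kappa+(1-\kappa)e^x)$. The right side vanishes at $x=0$, and its slope is at most some $\chi<1$ on the bounded range of $x$. $\square$

**Theorem 1** *Let $\Gamma\le1$. From every initialization, and for all sufficiently small $h>0$, the messages, parameters and beliefs converge geometrically. The limiting beliefs are the unique maximizer of $J$. If $\Gamma<1$, it suffices that*
$$\frac1h\ge L=C+\frac{k}{(1-\eta)(1-\Gamma)}\Big(\sum_v\frac{(\operatorname{diam}\Phi_v)^2}{\hat c_v}+\sum_\alpha\frac{(\operatorname{diam}\Phi_\alpha)^2}{c_\alpha}\Big),$$
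*where $\operatorname{diam}\Phi_r$ is the Euclidean diameter of the range of $\Phi_r$.*

**Proof:** Let $F_t,\nabla_t,\theta_t,b^t$ be the values at the end of sweep $t$, and let $V_t=\sum_{v,\alpha}c_\alpha U_{v,\alpha}$, summed over that sweep.

Suppose first that $\Gamma<1$. By Lemma 1(c), a gradient step $\Delta\theta=-h\nabla_{t-1}$ increases $A_\alpha$ by at most $\mathbb E_{b_\alpha}\Delta\phi_\alpha+(\operatorname{osc}\Delta\phi_\alpha)^2/(8c_\alpha)$. Add the change in the last two terms of (2), and the bounds of Lemmas 2 and 3 for sweep $t$. The terms linear in $\Delta\theta$ sum to $\nabla_{t-1}^\top\Delta\theta$. The quadratic terms sum to at most $\frac L2\|\Delta\theta\|^2$, since each factor takes part in at most $k$ visits. Therefore
$$F_t-F_{t-1}\le-\frac h2\|\nabla_{t-1}\|^2+\frac{\omega-\eta}{\omega}\sum_{v,\alpha}c_\alpha\sum_j\eta^jU^{(j)}-\frac{V_t}\omega.$$
Over the whole run, each value $U_{u,\alpha}$ appears in the middle term at most once with each weight $\eta^j$, so its total weight is at most $\sigma$. With $\gamma=\Gamma$, we obtain for $1\le t_0<T$
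$$F_T+\frac h2\sum_{t=t_0}^{T-1}\|\nabla_t\|^2+\frac{1-\gamma}\omega\sum_{t=t_0+1}^TV_t\le F_{t_0}+\frac\gamma\omega V_{t_0}. \tag{8}$$

Now let $\Gamma=1$. For inference, the second part of Lemma 3 gives (8) with $\gamma=\chi$. For learning, put $x=\|\Delta\theta\|$ and $X=V_{t-1}+V_t$. On beliefs bounded away from zero, each divergence $D$ is smooth and comparable to the squared distance between its arguments. Moving its arguments by $O(x)$ therefore changes it by $O(x\sqrt D+x^2)$. We use this twice.

- In Lemma 3, delete the gradient step from the chain, keep the other multipliers, and renormalize. Every belief moves by $O(x)$, and the second bound applies to the new chain. Hence $I_{v,\alpha}\le\chi\sum_j\eta^jU^{(j)}+O(x\sqrt X+x^2)$.
- In (6), replace $u$ by zero. This moves $b_v'$ by $O(x)$. It lowers $z$ by $-\ln\mathbb E_{b_v'}e^{-u}\le\mathbb E_{b_v'}u=\mathbb E_{b_v}u+O(x\sqrt X+x^2)$. Hence (7) holds with an error $O(x\sqrt X+x^2)$ in place of the term divided by $\delta$.

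The total error in a sweep is at most $(1-\chi)X/(4\omega)+O(x^2)$, with constants independent of $h$. For small $h$ this gives (8) with $\gamma=(1+\chi)/2$.

In every case $\gamma<1$ and $F_T$ is bounded, so $Z_t=V_t+\|\nabla_t\|^2$ tends to zero. The marginalization constraints at $v$ hold right after its visit. By Lemma 1(a), they are violated by $O(\sqrt{V_t})$ at the end of the sweep. Block $r$ of the gradient of $J$ at $b^t$ is
$$\phi_r-c_r\ln b_r^t-c_r-\nabla_t^\top\Phi_r/C.$$
By (4), the projection of this gradient on $\mathcal T$ is $O(\|\nabla_t\|)$. Every limit point of $b^t$ is thus a positive stationary point. Claim 1 gives $b^t\to b^*$, and then $\theta_t\to\theta^*=(\bar\Phi-\sum_r\mathbb E_{b_r^*}\Phi_r)/C$.

For the rate, map normalized beliefs to their constraint violations and their projected gradient. By Claim 1, this map has an injective derivative at $b^*$. Hence $\|b^t-b^*\|^2+\|\theta_t-\theta^*\|^2=O(Z_t)$. Averaging (4) under $b^*$ gives
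$$F_t-J(b^*)=\sum_rc_r\,\mathrm{KL}(b_r^*\|b_r^t)+\frac C2\|\theta_t-\theta^*\|^2=O(Z_t).$$
Letting $T\to\infty$ in (8) yields $\sum_{t>t_0}Z_t=O(Z_{t_0})$, so these tails decay geometrically. By (4), the messages are smooth functions of the factor beliefs and $\theta$, so they too converge geometrically. $\square$

We turn to the converse. Call a factor graph *$(d,k)$-regular* if $|N(v)|=d$ and $|N(\alpha)|=k$ throughout, and take $c_\alpha=\rho$ and $c_v=1-\rho d$. We look for messages that change sign in every sweep, and we let each label record its own amplitudes.

A *label* is a vector $y=(g_1,\dots,g_d)\in\mathbb R^d$. Its $j$-th *port* is the pair
$$\pi_j(y)=\Big(\rho\sum_lg_l-g_j,\ g_j\Big).$$
We write a port as $\pi=(a_\pi,g_\pi)$. Its entries will be the amplitudes of the outgoing and incoming messages on one factor.

Let $Y$ be a finite set of labels, closed under negation and under permutation of coordinates, and let $\Pi$ be the set of their ports. In $\mathbb R^\Pi$ put $[\pi;x]=e^x\mathbf 1_\pi+e^{-x}\mathbf 1_{-\pi}$. For $x'\ne0$ we have
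$$[\pi;x]=\frac{\sinh x}{\sinh x'}[\pi;x']+\frac{\sinh(x'-x)}{\sinh x'}[\pi;0], \tag{9}$$
and both coefficients are positive if $0<x/x'<1$. For a *configuration* $\boldsymbol\pi=(\pi_1,\dots,\pi_k)\in\Pi^k$ and a label $y$, define
$$G_i=\sum_{j<i}a_{\pi_j}-\sum_{j>i}a_{\pi_j},\qquad S(\boldsymbol\pi)=\sum_{i=1}^k[\pi_i;G_i],\qquad T(y)=\sum_{j=1}^d[\pi_j(y);g_j].$$
Call $Y$ *balanced* if $\sum_{\boldsymbol\pi}\Psi(\boldsymbol\pi)S(\boldsymbol\pi)=\sum_yw(y)T(y)$ for some strictly positive $\Psi$ and $w$.

**Lemma 4** *Suppose that $Y$ is balanced, has more than two labels, and has a label with nonzero coordinate sum. On every $(d,k)$-regular graph, with every vertex order, there are potentials on $Y$ and initial messages for which the beliefs in inference have period exactly two. For every $C>0$, the same cycle occurs in a learning problem with one example and one feature, whatever the step sizes.*

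**Proof:** The rotation $(\pi_1,\dots,\pi_k)\mapsto(\pi_2,\dots,\pi_k,-\pi_1)$ preserves $S$, and its $k$-th power is negation. By averaging, we may take $\Psi$ invariant under this rotation, and $w$ invariant under negation and permutations. Let $W(\pi)=\sum_{y:\pi_j(y)=\pi}w(y)$, which does not depend on $j$.

Coordinate $\pi$ of the right side of the balance relation is $2dW(\pi)e^{g_\pi}$. On the left side it consists of $2k$ sums, which the rotation permutes cyclically. After rescaling $\Psi$, we therefore have
$$\sum_{\boldsymbol\pi:\,\pi_i=\pi}\Psi(\boldsymbol\pi)e^{G_i}=W(\pi)e^{g_\pi}\qquad\text{for all }i,\pi. \tag{10}$$

Number the factors at each vertex arbitrarily, and number the vertices of each factor in sweep order. For labels $y_1,\dots,y_k$ on a factor $\alpha$, let $\pi_i$ be the port of $y_i$ that corresponds to $\alpha$. Define
$$\phi^\circ_v=(1-\rho d)\ln w,\qquad\phi^\circ_\alpha=\rho\ln\Big(\Psi(\boldsymbol\pi)\prod_i\frac{w(y_i)}{W(\pi_i)}\Big).$$
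Start from $\lambda_{v\to\alpha}(y)=-\rho a_\pi$, where $\pi$ is the port of $y$ for $\alpha$. Suppose that the vertices before $v$ have switched to $+\rho a_\pi$. Then (10) gives $\mu_{\alpha\to v}(y)=\rho(\ln w(y)+g_\pi)$, and (3) gives
$$\lambda_{v\to\alpha}(y)=\rho a_\pi,\qquad b_v(y)\propto w(y)\exp\Big(\rho\sum_lg_l\Big).$$
So one sweep negates all messages. The potentials are even, so the next sweep restores the messages and produces the mirror image of $b_v$, which differs from $b_v$.

For learning, give every vertex the training label $\bar y\in Y$. Let $e_v(y)=e_0\mathbb 1[y\ne\pm\bar y]$, $e_\alpha=0$ and $\Phi_r=(\phi_r^\circ-e_r)/\theta_0$. At $\theta=\theta_0$ the potentials are $\phi^\circ$, and $\nabla=C\theta_0-Z/\theta_0$, where
$$Z=\sum_r\big(\phi_r^\circ(\bar y_r)-\mathbb E_{b_r}\phi_r^\circ\big)+\sum_v\mathbb E_{b_v}e_v.$$
By evenness, $Z$ is the same after every sweep, and it is positive for large $e_0$. With $\theta_0=\sqrt{Z/C}$, every gradient vanishes and the cycle continues. $\square$

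**Claim 2** *Let $k=2$ and $\rho>1/(d-1)$. Then Lemma 4 applies to a set of $2d$ labels. On each graph the inference cycle can be made attracting, so convergence fails on an open set of potentials and initial messages.*

**Proof:** Fix $q>\max(1,\ln d)$. For $B\ge q$, let $s=s(B)\ge0$ be the unique solution of
$$\sinh s\,\sinh(B+s)=(d-1)\sinh q\,\sinh(B-q).$$
Since $\sinh(B+s)\ge e^{q+s}\sinh(B-q)$, we have $e^{2s}\le d$, and thus $s<q$. The continuous function $((d-1)(B-q)-s)/B$ vanishes at $B=q$ and tends to $d-1$. Choose $B>q$ at which it equals $1/\rho$. There $s>0$.

Let $Y$ consist of the permutations of $\pm y$, where $y=(-s,B-q,\dots,B-q)$. The coordinate sum of $y$ is $B/\rho$. Its ports are $P=(B+s,-s)$ and $d-1$ copies of $Q=(q,B-q)$. By (9) and the equation for $s$,
$$T(y)=\xi\big([P;-q]+[Q;B+s]\big)+\xi_P[P;0]+\xi_Q[Q;0], \tag{11}$$
where $\xi=\sinh s/\sinh q<1$ and $\xi_P,\xi_Q>0$. The vector in parentheses is $S(P,Q)$, and $S(\pm\pi,\pm\pi)=2\cosh(a_\pi)[\pi;0]$.

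The sum of $S$ over all sixteen configurations is a combination of $[P;0]$ and $[Q;0]$. We may therefore add a small weight $\iota>0$ to every configuration, and compensate on $(\pm P,\pm P)$ and $(\pm Q,\pm Q)$. Thus $Y$ is balanced. In (10) we can take $w\equiv1$, with $\Psi$ tending to $\xi$ on the four rotations of $(P,Q)$ as $\iota\to0$.

For stability, relabel $y\mapsto-y$ at the visits that output $-\rho a$. After this relabeling, call a label *favored* if its ports are $P$ and $Q$. A perturbation $\dot\lambda_{u\to\alpha}$ changes $\mu_{\alpha\to v}(y_v)$, to first order, by its conditional mean given $y_v$. By rotation invariance, at either end of an edge the sender has port $\pi'$, given that the receiver has port $\pi$, with probability $\Psi(\pi',\pi)e^{a_{\pi'}-g_\pi}/W(\pi)$. At $\iota=0$ these laws are as follows.

- Given $Q$, the port $P$ has probability at least $1-e^{-2(B-q)}$.
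- Given $P$, the port is $\pm P$ or $-Q$, the last with probability $\xi e^{s-q}$.
- Given $-P$, the port is $\pm P$ or $Q$.
- Given $-Q$, the port is $\pm Q$ or $-P$, the last with probability $\xi e^{-s-q}/(d-1)$.

Within each pair $\pm P$ or $\pm Q$, the odds of the minus sign are at most $e^{-2q}$.

Let $q\to\infty$, with $\iota\to0$ fast enough. Then $B-q\ge q/(\rho(d-1))\to\infty$. In the limit the sender is always favored, and it has port $P$ whenever the receiver is favored. The second property makes every $\dot\lambda$ constant on the favored labels after one sweep. The first then makes every $\dot\lambda$ constant after another sweep.

The Jacobian of two sweeps, modulo constants, is a polynomial in these probabilities, so it tends to zero. Hence the cycle is attracting for large $q$. By the implicit function theorem, it survives small changes of the potentials. $\square$

**Claim 3** *Let $k\ge3$, and suppose that $\Gamma=(d-1)(\rho+\dots+\rho^{k-1})>1$. Then some finite label set satisfies the hypotheses of Lemma 4.*

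**Proof:** Note that $\rho d>1$, since $\rho\le1/d$ would give $\Gamma<1$. We choose below a finite *core* of labels with a distinguished port $o$, where $a_o=M\ge1$. Let $Y$ be the closure, under negation and permutations, of the core together with the labels
$$0,\qquad y^+=(1,\dots,1),\qquad (3/2)^jy^-\quad(0\le j\le j_0).$$
Here $y^-=(1,-1,0,\dots,0)$, and $(3/2)^{j_0}$ exceeds every coordinate of the core in absolute value.

It suffices to show that the vectors $S(\boldsymbol\pi)$ and $-T(y)$ generate all of $\mathbb R^\Pi$ as a convex cone. The negative of their sum is then a nonnegative combination of them, which gives a strictly positive balance relation. By separation (cf. [11]), we must show that every linear functional $f$ that is nonnegative on these vectors is zero.

Write $\ell_\pi(x)=f([\pi;x])=u_\pi\cosh x+u_\pi'\sinh x$, so that $\ell_{-\pi}(x)=\ell_\pi(-x)$. For all configurations and labels,
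$$\sum_i\ell_{\pi_i}(G_i)\ge0,\qquad\sum_j\ell_{\pi_j(y)}(g_j)\le0. \tag{12}$$
The zero configuration and the zero label give $\ell_0\equiv0$. The configuration $(\pi,0,\dots,0)$ then gives $u_\pi\ge0$.

Put $z=u_o'/\sinh M$ and $\tilde\ell_\pi(x)=\ell_\pi(x)-z\sinh a_\pi\sinh x$. The configurations $(\pm o,\pi,0,\dots,0)$ give $\tilde\ell_\pi(\pm M)\ge-u_o\cosh a_\pi$. Interpolating between $0$ and $\pm M$ as in (9), we get
$$\ell_\pi(g_\pi)\ge z\sinh a_\pi\sinh g_\pi-u_o\frac{\cosh a_\pi\sinh|g_\pi|}{\sinh M}\qquad\text{if }|g_\pi|\le M.$$
The label $y^+$ has ports $(\rho d-1,1)$, and the nonzero ports of $y^-$ are $\pm(-1,1)$. Inserting the last bound into (12) for these two labels gives $|z|\le Ku_o/\sinh M$, where $K=\max(\coth(\rho d-1),\coth1)$. Consequently
$$-\ell_\pi(g_\pi)\le(1+K)\,u_o\,\frac{e^{|a_\pi|+|g_\pi|}}{\sinh M}\qquad\text{if }|g_\pi|\le M. \tag{13}$$
We now choose the core so as to force $u_o=0$. Three cases cover all values of $\rho$.

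*Case $\rho<1$.* Describe a port $\pi=(a,g)$ by the linear coordinates
$$B=g+a,\qquad R=\frac{B-\rho(g-a)}{1-\rho}.$$
Define
$$B_j=-B+(1-\rho^j)\frac{R+B}\Gamma\quad(0\le j<k),\qquad B_k=B,$$
$$\pi^{(j)}=\Big(\frac{B_j-B_{j-1}}2,\ \frac{B_j+B_{j-1}}2\Big)\quad(1\le j\le k).$$
Since $B_k=-B_0$, the configuration $(\pi^{(1)},\dots,\pi^{(k)})$ has $G_j=g_{\pi^{(j)}}$ for every $j$. Moreover,
$$\rho(d-1)g_{\pi^{(k)}}=(1-\rho)(R+B)/2=B-\rho g.$$
Thus $\pi$ and $d-1$ copies of $\pi^{(k)}$ are the ports of a label $y(\pi)$. Whenever this label and these ports are available, (12) gives
$$\ell_\pi(g_\pi)\le-(d-1)\,\ell_{\pi^{(k)}}(g_{\pi^{(k)}})\le(d-1)\sum_{j<k}\ell_{\pi^{(j)}}(g_{\pi^{(j)}}). \tag{14}$$

Call $\pi^{(1)},\dots,\pi^{(k-1)}$ the children of $\pi$. Child $j$ has coordinates $\big(B_j,\,-B+(R+B)/\Gamma\big)$. Because $\Gamma>1$, both are convex combinations of $-B$ and $R$ with positive weights. So passing from a nonzero port to a child strictly decreases $\max(|B|,|R|)$ unless $R=-B$. In that case the child has two equal coordinates, and the next step is strict. Each of the finitely many linear maps from a port to a grandchild therefore has norm less than one.

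Take $o=(M,0)$. There is an $n$, independent of $M$, such that $\pi^{(k)}$ has $|a|+|g|\le M/2$ for every descendant $\pi$ of $o$ in generation $n$. Let the core consist of the labels $y(\pi)$ for the ports in generations $0,\dots,n$. Iterate (14), use only its first inequality in generation $n$, and finish with (13). This gives
$$u_o=\ell_o(0)\le(d-1)^{n+1}(k-1)^n(1+K)\frac{e^{M/2}}{\sinh M}\,u_o.$$
For large $M$, it follows that $u_o=0$.

*Case $\rho>1/(d-1)$.* Take the labels of Claim 2 as the core, with $o=P$. The configuration $(P,Q,0,\dots,0)$ and (11) give $0\ge f(T(y))\ge\xi_Pu_o$.

*Case $d=2$, $\rho=1$.* Let $\xi=\sinh1/\sinh2$, and choose $x\in(0,1/2)$ with $\sinh x=\xi\sinh(1-x)$. The core consists of the labels $(-x,1)$ and $(1,1)$. The first has ports $\pi=(1,-x)$ and $\pi'=(-x,1)$, and the second has the port $o=(1,1)$ twice. By (9) and (12),
$$\xi\big(\ell_\pi(x-1)+\ell_{\pi'}(2)\big)\le\ell_\pi(-x)+\ell_{\pi'}(1)\le0.$$
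The configuration $(\pi,o,\pi',0,\dots,0)$ has $(G_1,G_2,G_3)=(x-1,1+x,2)$, so $\ell_o(1+x)\ge0$. Using (9) again, $0\ge\ell_o(1)\ge u_o\sinh x/\sinh(1+x)$.

In all three cases $u_o=0$. Hence $z=0$ and $\ell_o\equiv0$.

It remains to extend this to every port. Suppose that $\ell_{\pi'}\equiv0$ for a port with $|a_{\pi'}|=a>0$. The configurations $(\pi',\pi',\pi,0,\dots,0)$ and $(-\pi',-\pi',\pi,0,\dots,0)$ give $\ell_\pi(\pm2a)\ge0$ for every $\pi$. For $|x|<2a$, the value $\ell_\pi(x)$ is a strictly positive combination of these two values. So (12) forces $\ell_\pi\equiv0$ at every port of every label with $\|y\|_\infty<2a$.

Start with $\pi'=o$, and continue through the labels $(3/2)^jy^-$, which have ports with $|a|=(3/2)^j$. This reaches every label, so $f=0$. $\square$

**Theorem 2** *Let $d,k\ge2$ and $(d,k)\ne(2,2)$. Take $c_\alpha=\rho>0$ and $c_v=1-\rho|N(v)|$.*

*(a) Suppose that (1) holds. On every graph with degrees at most $d$ and factor sizes at most $k$, inference converges geometrically to the dual optimum, for all label sets, potentials, vertex orders and initializations. The same holds for learning with a sufficiently small constant step.*

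*(b) Suppose that (1) fails. On every $(d,k)$-regular graph, with every vertex order, some model has a cycle of period two. Such a cycle occurs both in inference and in learning with arbitrary step sizes. For $k=2$, $2d$ labels suffice and the inference cycle can be attracting.*

**Proof:** If (1) holds then $\rho<1$. Since $\hat c_v=1$, we can take $\eta=\rho$ in (5). Then $\omega\le\rho d$, so $\Gamma$ is at most the left side of (1), and Theorem 1 gives (a). Part (b) follows from Lemma 4 and Claims 2 and 3. $\square$

On an $n$-vertex toroidal grid, for example, nonnegative counting numbers require $\rho\le1/4$, while convergence on all models holds exactly for $\rho\le1/3$. The uniform spanning-tree weight $\rho=(n-1)/(2n)$ has a strictly concave dual, yet it admits an attracting cycle with eight labels.

The threshold concerns positive temperature, a repeated vertex order and unrestricted finite label sets. For $k\ge3$ the label set we construct depends on $\rho$, and we do not claim that its cycle is attracting.
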